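# On the identification of degenerate indices in the monotone linear complementarity problem in a number of steps independent of the right-hand side

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the linear complementarity problem with a real positive semidefinite $n\times n$ matrix $M$ and an arbitrary real vector $q$. We present an algorithm that decides solvability, identifies the indices that are degenerate at every solution, and computes an exact solution of maximal support. Given an upper bound $\kappa$ on the circuit imbalance of $[-M\ \ I]$, it takes $O(n^{3/2}\log(n+\kappa))$ Newton steps in exact real arithmetic. The bound does not depend on $q$, and neither nondegeneracy nor uniqueness is assumed. For a solvable linear program with $n$ variables and constraint matrix $A$, we obtain $O(n^{3/2}\log(n+\bar\chi_A^*))$ Newton steps, where $\bar\chi_A^*$ is the optimally scaled Vavasis–Ye condition number. This improves the bound of Dadush, Huiberts, Natura and Végh by a factor of $n\log n$.

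## 1 Introduction

Given $M\in\Re^{n\times n}$ and $q\in\Re^n$, let $F(x):=Mx+q$ and $J:=\{1,\dots,n\}$. The linear complementarity problem (LCP) asks for a vector $x$ with

$$x_i\ge 0,\quad F_i(x)\ge 0,\quad x_iF_i(x)=0\qquad (i\in J).$$

We assume that the problem is monotone, that is, $x^TMx\ge0$ for all $x$. Its solution set $X$ may be empty or unbounded. When $X\neq\emptyset$, the sets

$$\begin{aligned}
P&:=\{i\in J\mid x_i>0\text{ for some }x\in X\},\\
N&:=\{i\in J\mid F_i(x)>0\text{ for some }x\in X\},\\
C&:=\{i\in J\mid x_i=F_i(x)=0\text{ for all }x\in X\}
\end{aligned}$$

form a partition of $J$. Our aim is to identify this partition, and to compute a solution that realizes it, with an amount of work bounded in terms of $M$ alone.

Yamashita, Dan and Fukushima [14] identify the index sets at the limit of the proximal point algorithm, even when that limit is degenerate and not isolated. They deduce that a solvable monotone LCP can be solved in finitely many arithmetic operations. Their theorem does not say when the identification occurs, and this time cannot be bounded in terms of $M$. For example, let $M=I$, $q=-(1,\epsilon)^T$ and $x^0=0$, and take exact proximal steps. At any fixed iteration, their test declares the second index degenerate if $\epsilon>0$ is small enough.

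Small positive components also limit other identification results. The bounds of Lu and Yang [9] and of Díaz, Izquierdo Lehmann, Lu and Yang [4] for first-order methods depend on the smallest positive components of the limit. For linear programs, the primal-dual hybrid gradient method is now known to identify the degenerate indices too in finitely many steps [15]. Interior point methods identify $P$, $N$ and $C$ from the orders of magnitude of the variables near the central path [7, 11], but the number of iterations again depends on $q$.

For linear programming, this dependence was removed by Tardos [12] for rational data and by Vavasis and Ye [13] for real data. With $n$ variables and constraint matrix $A$, the method of [13] takes $O(n^{7/2}\log(n+\bar\chi_A))$ iterations. Dadush, Huiberts, Natura and Végh [2] reduced this to $O(n^{5/2}\log n\,\log(n+\bar\chi_A^*))$. (The condition numbers are defined in Section 5.) The framework of [3] makes $O(n\operatorname{rank}A)$ calls to an approximate solver. The bound in [1] is of a different kind, being expressed through the shape of the central path.

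Beyond linear programming, Granot and Skorin-Kapov [6] extended Tardos's method to strictly convex quadratic programs. For integer $M$ and rational $q$, one can also use the lattice reduction technique of Frank and Tardos [5], whose bound on the bit length of the reduced vector is at least cubic in $n$. We know of no earlier bound of the Vavasis–Ye type for the monotone LCP with real data.

In this paper we show that

$$O\big(n^{3/2}\log(n+\kappa)\big)\tag{1.1}$$

Newton steps suffice for every monotone LCP, where $\kappa$ is a given upper bound on the circuit imbalance $\kappa(M)$ of Definition 2.1. A Newton step solves one linear system of order $O(n)$. We work with exact real numbers, the four arithmetic operations and comparisons. Our comparison with earlier methods concerns the number of linear systems, and we make no attempt to optimize the constants or the cost of solving these systems.

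The method follows the central path of a substitute problem whose solution has the same support as the true one, but no large gaps between the magnitudes of its positive components. Replacing the data by equivalent data of small range is the idea of [5]. Our use of elementary vectors follows the proximity arguments of [2, 3]. What is new is that the substitute problem is defined through the unknown solution, and is constructed during the run only to the accuracy that the current iterate requires.

Section 2 collects the tools. Section 3 presents the algorithm and proves that it identifies the index sets within the bound (1.1). Section 4 recovers an exact solution, and Section 5 treats linear and convex quadratic programs.

## 2 Preliminaries

Inequalities and absolute values of vectors are componentwise. We write $\mathbf 1$ for the vector of ones, and $v_T$ for the vector obtained from $v$ by setting the components outside $T$ to zero. A maximum over the empty set is $0$.

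**Definition 2.1** *A nonzero vector of a subspace $W$ is called elementary if its support is minimal among the nonzero vectors of $W$. The circuit imbalance of $W$ is*

$$\kappa(W):=\max\{|h_i/h_j|\mid h\in W\text{ is elementary},\ h_j\ne0\}.$$

*We put $W_0:=\{(x,Mx)\mid x\in\Re^n\}$ and $\kappa(M):=\kappa(W_0)$.*

We use two standard facts about a $k$-dimensional subspace $W\subset\Re^{2k}$.

First, every $v\in W$ is a sum of at most $2k$ elementary vectors $h$ such that $h_iv_i>0$ whenever $h_i\neq0$ [10]. This is called a *conformal decomposition*. Each term satisfies $|h|\le|v|$.

Second, call a set $\mathcal N$ of $k$ indices *nonbasic* if the corresponding coordinates are linearly independent functionals on $W$, and call the other indices *basic*. For each basic $j$ there is a unique $g^j\in W^\perp$ with $g^j_j=1$ and support in $\mathcal N\cup\{j\}$. These vectors span $W^\perp$. For $i\in\mathcal N$, the vector of $W$ that equals $1$ at $i$ and vanishes on the rest of $\mathcal N$ is elementary, and its $j$th component is $-g_i^j$. Hence

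$$\|g^j\|_\infty\le\kappa(W),\qquad \|g^j\|_1\le(k+1)\kappa(W).\tag{2.1}$$

Next, let the $2k$ indices be arranged in $k$ complementary pairs $\{j,j'\}$. For $v\in\Re^{2k}$, define $v'$ by $v'_j:=v_{j'}$.

**Definition 2.2** *A $k$-dimensional subspace $W\subset\Re^{2k}$ is monotone if $v^Tv'\ge0$ for all $v\in W$. A vector $z$ is complementary if $z\ge0$ and $z^Tz'=0$. It is $\mu$-centered if $z>0$ and*

$$\sum_{\{j,j'\}}\big(z_jz_{j'}/\mu-1\big)^2\le 1/16 .$$

The products $z_jz_{j'}$ of a $\mu$-centered vector lie in $[3\mu/4,5\mu/4]$.

We call a complementary vector in a translate of a monotone subspace a *solution* of that translate. Two solutions $z,\tilde z$ satisfy $0\le(z-\tilde z)^T(z-\tilde z)'=-2z^T\tilde z'$, so that

$$z^T\tilde z'=0.\tag{2.2}$$

The solutions therefore form a convex set. If it is nonempty, it contains a *maximal* solution, whose support contains that of every solution.

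The following is the short-step method of [8]. We include the proof for the present formulation.

**Theorem 2.3** *Let $W\subset\Re^{2k}$ be monotone, let $z$ be $\mu$-centered, and let $0<\bar\mu<\mu$. Then a $\bar\mu$-centered point of $z+W$ can be computed in at most $\lceil20\sqrt k\,\log(\mu/\bar\mu)\rceil$ Newton steps.*

**Proof.** It suffices to pass from $\mu$ to $\mu_1=(1-\gamma)\mu$ in one step, for $0<\gamma\le1/(10\lceil\sqrt k\rceil)$. Choose one index $j$ from each pair and put $w_j:=z_jz_{j'}$. Then $\delta:=\|w/\mu_1-\mathbf 1\|<0.4$. The Newton system is

$$d\in W,\qquad z_{j'}d_j+z_jd_{j'}=\mu_1-w_j .$$

Put $a_j:=z_{j'}d_j/\sqrt{w_j}$ and $b_j:=z_jd_{j'}/\sqrt{w_j}$. Monotonicity gives $\|a\|^2+\|b\|^2\le\|a+b\|^2$. Thus the system is nonsingular, and its solution satisfies

$$\|a\|^2+\|b\|^2\le\mu_1\delta^2/(1-\delta)<0.27\mu_1 .$$

Since $w_j\geq0.6\mu_1$, we have $|d|<z$. The products of $z+d$ are $\mu_1+a_jb_j$, and the vector $(a_jb_j)_j$ has norm less than $\mu_1/4$. □

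We now embed the LCP in a problem that is always solvable and has a known centered point. Fix $\kappa\ge\kappa(M)$ and put

$$m:=2n,\quad \Gamma:=2000\,m^4\kappa,\quad R:=2n\kappa\max\{1,\|q\|_\infty\},\quad t_1:=\Gamma R .$$

Define

$$L:=\{z=(x,\xi,s,\eta)\in\Re^{2m}\mid s=F(x)+\xi,\ \ \eta=R\mathbf 1-x\},$$

with the $m$ complementary pairs $(x_i,s_i)$ and $(\xi_i,\eta_i)$. From now on, $W$ is the subspace parallel to $L$.

**Lemma 2.4**

*(i) $W$ is monotone and $\kappa(W)\le\kappa$.*

*(ii) $L$ has a solution, and every solution is at most $t_1\mathbf 1$.*

*(iii) If $X=\emptyset$, every solution of $L$ has $\xi\ne0$. If $X\neq\emptyset$, a maximal solution of $L$ has $\xi=0$, and its parts $x$ and $s$ have supports $P$ and $N$.*

*(iv) The point $z^0\in L$ with $x=\frac R2\mathbf 1$ and $\xi=t_1\mathbf 1$ is $\mu_0$-centered for $\mu_0:=Rt_1/2$, and $z^0\ge\Gamma^{-2}t_1\mathbf 1$.*

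**Proof.** (i) On $W$ we have $x^Ts+\xi^T\eta=x^TMx\ge0$. Let $h=(x,\xi,s,-x)\in W$ be elementary. If $\xi_i$ and $s_i$ are both nonzero for some $i$, then $h$ is a multiple of the vector with $\xi_i=s_i=1$ and all other components zero. Otherwise $(x,s-\xi)$ is elementary in $W_0$, because a nonzero vector of $W_0$ with smaller support would lift to a vector of $W$ with support smaller than that of $h$. In this case the nonzero components of $h$ are, up to sign, those of $(x,s-\xi)$.

(ii) The variational inequality for $F$ on the box $[0,R]^n$ has a solution $x$. Taking the positive and negative parts of $F(x)$ as $s$ and $\xi$ gives a solution of $L$. By (2.1) for $W_0$, we have $|M_{ij}|\le\kappa$, so $\|F(x)\|_\infty\le m\kappa R$ on the box. At a solution $s_i\xi_i=0$, since $x_i+\eta_i>0$. Hence $s_i,\xi_i\le m\kappa R\le t_1$.

(iii) The first assertion is clear. Suppose that $X\ne\emptyset$, and choose $x\in X$ for which $(x,F(x))$ has minimal support. No nonzero vector of $W_0$ has its support inside this one, since we could otherwise move along it until a component vanishes. The zero components of $(x,F(x))$ therefore contain a nonbasic set for $W_0$. The basic components equal $(g^j)^T(0,q)$, so $\|x\|_\infty\le n\kappa\|q\|_\infty<R$.

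Moving slightly from $x$ toward a maximal solution of the LCP, we obtain a solution of $L$ with $\xi=0$, $\eta>0$, and supports $P$ and $N$ for $x$ and $s$. By (2.2), every solution of $L$ then has $\xi=0$, and so comes from a point of $X$.

(iv) The relative deviations of the products from $\mu_0$ are $0$ and $F_i(x)/t_1$, and $|F_i(x)|/t_1\le m\kappa/\Gamma$. Every component of $z^0$ is at least $R/2$. □

## 3 Identification of degenerate indices

Fix a maximal solution $z^*$ of $L$, and let $S$ be its support. By Lemma 2.4, our task is to find $S$. The vector $z^*$ is used only in the analysis.

We first describe the idea. Change the positive components of $z^*$ to other positive numbers, and call the result $\zeta$. Then $\zeta$ is a maximal solution of $\zeta+W$. If we shorten every large gap between consecutive magnitudes, the positive components of $\zeta$ differ by a factor of at most $\Gamma^{O(m)}$. Path following for $\zeta+W$ then reveals $S$ in $O(m^{3/2}\log\Gamma)$ steps.

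There are two difficulties: we do not know $\zeta+W$, and we do not know where the gaps are. Both are resolved by a basic point of the original set $L$. Compressing its components gives a good approximation of $\zeta+W$, and their magnitudes warn us of a component of $z^*$ inside a gap before that component affects the path.

**Definition 3.1** *A set of levels is a finite set $E\subset(0,t_1]$ containing $t_1$. For $t\in E$, let $t^-$ be the next smaller level, or $0$ if there is none. Put*

$$U:=[t_1,\infty)\cup\bigcup_{t\in E}[\Gamma^{-20}t,\ \Gamma^{20}t].$$

*The compression of $E$ is the continuous function $\psi$ on $(0,\infty)$ such that $\psi(t_1)=t_1$, $\psi(u)/u$ is constant on each component of $U$, and $\psi$ is constant on each component of $(0,\infty)\setminus U$. Its floor is $f:=\lim_{u\downarrow0}\psi(u)>0$. We set $\psi(0):=0$ and $\psi(-u):=-\psi(u)$, and apply $\psi$ to vectors componentwise.*

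*A number $u\in(0,t_1]$ is covered if $\Gamma^{-13}t\le u\le\Gamma^{13}t$ for some $t\in E$, and hidden otherwise.*

The function $\psi$ can be evaluated by arithmetic operations and comparisons. It is nondecreasing, $\psi(u)/u$ is nonincreasing for $u>0$, and

$$f\ge\Gamma^{-40|E|}\,t_1.\tag{3.1}$$

We say that $\psi$ is *linear* on an interval if $\psi(u)/u$ is constant there. If $\psi$ is linear with slope $\beta$ on $[u_1,u_2]$, then

$$|\psi(v)-\beta v|\le\beta u_1\qquad\text{for }|v|\le u_2.\tag{3.2}$$

If $u$ is covered, then $\psi$ is linear on $[\Gamma^{-7}u,\Gamma^7u]$. If $u$ is hidden and $t$ is the least level above $u$, then $\psi(u)\le\Gamma^{-13}\psi(t)$.

Given $z>0$, scan the indices in nondecreasing order of $z_j$. Put an index into $\mathcal N$ when its coordinate is linearly independent, on $W$, of those already chosen. This produces a nonbasic set with

$$g^j_i\ne0\ \Longrightarrow\ z_i\le z_j .\tag{3.3}$$

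The point $y\in L$ that vanishes on $\mathcal N$ is called the *basic point for $z$*. It need not be nonnegative. Since $y-z^*\in W$,

$$y_j=(g^j)^Tz^*\qquad\text{for every basic }j.\tag{3.4}$$

For $\tau>0$ we define the computable quantity

$$\rho(\tau):=\max\{|y_j|\mid z_j\le\tau\}.$$

**Compression algorithm**

**Step 0:** Set $z:=z^0$, $\mu:=\mu_0$ and $E:=\{t_1\}$.

**Step 1:** Let $\psi$ and $f$ be the compression and the floor of $E$. If $\Gamma^6\mu\le f^2$, return $\{j\mid z_j^2>\Gamma^2\mu\}$ and stop.

**Step 2:** Compute the basic point $y$ for $z$, and set

$$E^+:=E\cup\big\{\rho(\Gamma^{-4}\psi(t))\ \big|\ t\in E,\ \ \rho(\Gamma^{-5}\psi(t))>\Gamma^2t^-\big\}.$$

Let $\psi^+$ and $f^+$ be the compression and the floor of $E^+$.

**Step 3:** Set $\tilde y:=\psi^+(y)$, $\lambda:=\Gamma^5f/f^+$, $r:=\lambda z-\tilde y$ and $\mu^+:=\mu/\Gamma$. Let

$$\widehat W:=\big\{\big(w+\alpha r,\ \alpha,\ -r^Tw'-\tfrac{\alpha}{2}r^Tr'\big)\ \big|\ w\in W,\ \alpha\in\Re\big\},$$

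where the last two coordinates form an additional complementary pair. Using Theorem 2.3, compute a $\mu^+$-centered point

$$(z^+,\alpha,\sigma)\in(\lambda z,\,1,\,\lambda^2\mu)+\widehat W .$$

**Step 4:** Replace $(z,\mu,E)$ by $(z^+,\mu^+,E^+)$ and go to Step 1.

Step 3 uses an artificial variable, as in [8]. A vector $(v,\alpha,\sigma)\in\widehat W$ satisfies $v^Tv'+2\alpha\sigma=w^Tw'\ge0$, so $\widehat W$ is monotone. The point $(\lambda z,1,\lambda^2\mu)$ is $\lambda^2\mu$-centered, so Theorem 2.3 applies.

The main result of this section is the following.

**Theorem 3.2** *Let $M$ be positive semidefinite and let $\kappa\ge\kappa(M)$. For every $q\in\Re^n$, the compression algorithm returns $S$ after at most $320n+6$ iterations and a total of $O(n^{3/2}\log(n+\kappa))$ Newton steps. In particular, it decides whether $X$ is empty and, if it is not, identifies $P$, $N$ and $C$.*

We prove the theorem through a series of lemmas. Write $\zeta:=\psi(z^*)$, a complementary vector with support $S$. We call $(z,\mu,E)$ *admissible* if the following conditions hold.

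**(a)** $z$ is $\mu$-centered.

**(b)** There is $\bar z\in\zeta+W$ with $|\bar z-z|\le z/\Gamma$.

**(c)** If $z_j^*$ is hidden and $t$ is the least level above it, then $z_j\ge\Gamma^{-8}\psi(t)$.

The initial triple is admissible. Indeed, (a) and (c) follow from Lemma 2.4 (iv). For (b), take $\bar z:=z^0+\zeta-z^*$ and note that $|\zeta-z^*|\le\Gamma^{-20}t_1\mathbf 1$.

In Lemmas 3.3–3.8 we assume that $(z,\mu,E)$ is admissible.

**Lemma 3.3** *If $\tilde\zeta$ is complementary and some $\tilde z\in\tilde\zeta+W$ satisfies $|\tilde z-z|\le z/2$, then $\tilde\zeta\le8mz$. Moreover,*

$$\zeta\le8mz,\qquad\text{and}\qquad\zeta_j\le\Gamma^{-5}z_j\ \text{ if }z^*_j\text{ is hidden.}\tag{3.5}$$

**Proof.** Monotonicity applied to $\tilde z-\tilde\zeta$ gives

$$\tilde\zeta_j\tilde z_{j'}\le\tilde\zeta^T\tilde z'\le\tfrac12\tilde z^T\tilde z'\le\tfrac{45}{16}m\mu .$$

Since $\tilde z_{j'}\ge3\mu/(8z_j)$, the first assertion follows. Together with (b), it gives $\zeta\le8mz$. The last assertion follows from (c) and $\zeta_j\le\Gamma^{-13}\psi(t)$. □

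The next lemma is the link between the two problems. Although $z$ is centered for the substitute problem, it controls $z^*$, because $\zeta$ and $z^*$ have the same support. Put

$$a(\tau):=\max\{z^*_j\mid z_j\le\tau\}.$$

**Lemma 3.4** *Let $w\ge0$ have support in $S$, and let $v\in w+W$. Then for every $j$,*

$$w_j\le3m\kappa\max\{|v_i|\mid z_i\le\Gamma z_j\}.\tag{3.6}$$

*Moreover, for every $\tau>0$,*

$$\rho(\tau)\le\Gamma a(\tau),\qquad a(\tau)\le\Gamma\rho(\Gamma\tau).\tag{3.7}$$

**Proof.** Let $T:=\{i\mid z_i\le\Gamma z_j\}$ and $\nu:=\max_{i\in T}|v_i|$. Suppose that $w_j>3m\kappa\nu$. Then $w_j-v_j>2m\kappa\nu$, so a conformal decomposition of $w-v$ contains a vector $h$ with $h_j>\kappa\nu$. On the support of $h$ we have

$$|w_i-v_i|\ge|h_i|\ge h_j/\kappa>\nu .$$

For $i\in T$, this forces $w_i>0$ and $w_i-v_i>0$. Hence $h_T$ is nonnegative and has support in $S$.

Rescale $h$ so that $h_j=9mz_j$. For $i\notin T$ we then have $|h_i|\le9m\kappa z_j\le z_i/4$. The vectors

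$$\tilde\zeta:=\zeta+h_T,\qquad \tilde z:=\bar z-(h-h_T)$$

satisfy the hypotheses of Lemma 3.3, but $\tilde\zeta_j\ge9mz_j$. This contradiction proves (3.6).

Taking $w=z^*$ and $v=y$ gives the second inequality in (3.7). The first follows from (2.1), (3.3) and (3.4). □

We can now locate the new levels relative to the components of $z^*$.

**Lemma 3.5** *Suppose that $t\in E$ passes the test in Step 2, and let $b:=\rho(\Gamma^{-4}\psi(t))$. Then $\Gamma^2t^-<b\le\Gamma^{-2}t$. Moreover, $z^*$ has components with values $u_1$ and $u_2$ such that*

$$\Gamma t^-<u_1\le u_2\le\Gamma^{-3}t,\qquad u_1\le\Gamma b,\qquad u_2\ge b/\Gamma.\tag{3.8}$$

**Proof.** Take $u_1:=a(\Gamma^{-5}\psi(t))$ and $u_2:=a(\Gamma^{-4}\psi(t))$. The test and (3.7) give $u_1>\Gamma t^-$, $u_1\le\Gamma b$ and $b\le\Gamma u_2$. By (3.5), $\psi(u_2)\le\Gamma^{-3}\psi(t)$. Since $\psi$ is linear on $[\Gamma^{-20}t,t]$, this implies $u_2\le\Gamma^{-3}t$, and hence $b\le\Gamma^{-2}t$. Finally, $b>\Gamma^2t^-$ because $\rho$ is nondecreasing. □

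In particular, $E^+$ is a set of levels. To compare the two compressions, put $\zeta^+:=\psi^+(z^*)$ and, for $u,\tau>0$,

$$\omega(u):=\frac{\psi^+(u)}{\psi(u)},\qquad \theta(\tau):=\inf\{\omega(u)\mid u>0,\ \psi(u)\ge\tau\},\qquad\theta_j:=\theta(z_j/\Gamma).$$

Since $E\subset E^+$, the functions $\omega$ and $\theta$ are nondecreasing with values in $[f^+/f,1]$. Also, $\omega$ is constant on every interval on which $\psi$ is linear.

The next lemma shows that the computable set $\tilde y+W$ is close to the unknown set $\zeta^++W$.

**Lemma 3.6** *We have $|\tilde y|\le\Gamma z$, and there is a vector $e$ such that*

$$\tilde y\in\zeta^++e+W,\qquad |e_j|\le\Gamma^{-4}\theta_jz_j\quad\text{for all }j.$$

**Proof.** Set $e_j:=0$ for nonbasic $j$, and $e_j:=\tilde y_j-(g^j)^T\zeta^+$ for basic $j$. Then $\tilde y-\zeta^+-e$ is orthogonal to all the $g^j$, so it lies in $W$.

Fix a basic $j$, and let $u$ be the largest component of $z^*$ on the support of $g^j$. If $u=0$, then $\tilde y_j=e_j=0$. Suppose that $u>0$. By (3.3) and (3.5),

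$$\psi(u)\le8mz_j,\qquad\text{and}\qquad\psi(u)\le\Gamma^{-5}z_j\ \text{ if }u\text{ is hidden.}\tag{3.9}$$

By (3.4), $|y_j|\le(m+1)\kappa u$. Since $\psi^+(v)/v$ is nonincreasing,

$$|\tilde y_j|\le(m+1)\kappa\,\psi^+(u)\le\Gamma z_j.\tag{3.10}$$

We claim that $\omega(u)\le\theta_j$. Let $v>0$ satisfy $\psi(v)\ge z_j/\Gamma$. If $v\ge u$, then $\omega(v)\ge\omega(u)$. If $v<u$, then (3.9) shows that $u$ is covered and $\psi(v)\ge\Gamma^{-2}\psi(u)$. Thus $v\ge\Gamma^{-2}u$ and $\omega(v)=\omega(u)$. This proves the claim, which we use in the form $\psi^+(u)\le\theta_j\psi(u)$.

If $u$ is hidden, then (3.9) and (3.10) give

$$|e_j|\le2(m+1)\kappa\,\psi^+(u)\le\Gamma^{-4}\theta_jz_j .$$

If $u$ is covered, then $\psi^+$ is linear on $[\Gamma^{-7}u,\Gamma^7u]$. Apply (3.2) for $\psi^+$ to $y_j$ and to each $z_i^*$ on the support of $g^j$. The linear terms cancel by (3.4), and we obtain

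$$|e_j|\le\big(1+(m+1)\kappa\big)\Gamma^{-7}\psi^+(u)\le\Gamma^{-5}\theta_jz_j .\qquad\Box$$

The new substitute problem has a positive point that is much larger than this error.

**Lemma 3.7** *There is $p\in\zeta^++W$ with $\theta_jz_j/(9m)\le p_j\le8mz_j$ for all $j$.*

**Proof.** Let $\bar z-\zeta=\sum_lh^l$ be a conformal decomposition, and let $\tau_l$ be the smallest absolute value of a nonzero component of $h^l$. Set

$$p:=\zeta^++\tfrac12\sum_l\theta(\tau_l)h^l .$$

Since $\zeta^+\le\zeta$ and $\theta\le1$, we have $p_j\le\max\{\zeta_j,\bar z_j\}\le8mz_j$.

We next show that $p_j\ge\zeta_j^+/2$. This is clear if $\bar z_j\ge\zeta_j$. Otherwise $\sum_l|h^l_j|\le\zeta_j$. Every $l$ with $h_j^l\ne0$ then has $\tau_l\le\zeta_j$, and hence $\theta(\tau_l)\le\omega(z_j^*)$. It follows that $\sum_l\theta(\tau_l)|h_j^l|\le\zeta^+_j$, as required.

If $\zeta_j\ge\bar z_j/2$, then $\omega(z_j^*)\ge\theta_j$, so $p_j\ge\theta_j\bar z_j/4$. If $\zeta_j<\bar z_j/2$, then all $h_j^l$ are nonnegative, and one of them is at least $\bar z_j/(4m)$. For this $l$ we have $\tau_l\ge\bar z_j/(4m\kappa)\ge z_j/\Gamma$, so $p_j\ge\theta_j\bar z_j/(8m)$. In both cases the lower bound follows from (b). □

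**Lemma 3.8** *The triple $(z^+,\mu^+,E^+)$ is admissible.*

**Proof.** Condition (a) holds by construction.

Let $\tilde p:=p+e$, with $e$ and $p$ as in Lemmas 3.6 and 3.7. Then $w:=\tilde p-\tilde y\in W$ and

$$\theta_jz_j/(10m)\le\tilde p_j\le9mz_j .$$

The affine set in Step 3 contains the point $(\tilde p,0,\tilde\sigma)$, where

$$\tilde\sigma:=\lambda^2\mu+r^T(r/2-w)' .$$

Since $|w|\le2\Gamma z$ and $r\ge(\lambda-\Gamma)z\ge4\Gamma z$, we have $\tilde\sigma\ge\lambda^2\mu$. Applying the monotonicity of $\widehat W$ to $(z^+-\tilde p,\ \alpha,\ \sigma-\tilde\sigma)$ gives

$$\tilde p^T(z^+)'+\alpha\tilde\sigma\le\tfrac12(z^+)^T(z^+)'+\alpha\sigma+\tfrac12\tilde p^T\tilde p'\le103\,m^3\mu .$$

Every term on the left is nonnegative. Since $z^+_jz^+_{j'}\ge3\mu/(4\Gamma)$, it follows that

$$z_j^+\ge\frac{3\tilde p_j}{412\,m^3\Gamma}\ge\Gamma^{-2}\theta_jz_j,\qquad 0<\alpha\le\frac{103\,m^3}{\lambda^2}.\tag{3.11}$$

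We now verify (b). From $|r|\le2\lambda z$ and $\theta_j\ge f^+/f$, we obtain

$$\alpha|r_j|\le\Gamma z_j/\lambda\le\Gamma^{-4}\theta_jz_j .$$

By construction, $z^+\in\tilde y+\alpha r+W$. Hence $\bar z^+:=z^+-e-\alpha r$ lies in $\zeta^++W$, and

$$|\bar z_j^+-z_j^+|\le2\Gamma^{-4}\theta_jz_j\le z^+_j/\Gamma .$$

It remains to verify (c). Let $z_j^*$ be hidden for $E^+$, and therefore also for $E$. Let $t$ and $\hat t\le t$ be the least levels above $z_j^*$ in $E$ and in $E^+$, respectively. By (c), $z_j/\Gamma\ge\Gamma^{-9}\psi(t)$. Since $\psi$ is linear on $[\Gamma^{-20}t,t]$, this gives $\theta_j\ge\omega(t)$. Thus (3.11) yields

$$z_j^+\ge\Gamma^{-2}\omega(t)z_j.\tag{3.12}$$

If $z_j\ge\Gamma^{-6}\psi(t)$, then $z_j^+\ge\Gamma^{-8}\psi^+(t)\ge\Gamma^{-8}\psi^+(\hat t)$, as required.

Suppose that $z_j<\Gamma^{-6}\psi(t)$. By (3.7), and because $z_j^*$ is hidden,

$$\rho(\Gamma^{-5}\psi(t))\ge z_j^*/\Gamma>\Gamma^{12}t^- .$$

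So $t$ passes the test in Step 2, and a level $b\ge z^*_j/\Gamma$ is added. Since $b$ does not cover $z_j^*$, it lies above $z_j^*$. Lemma 3.5 now gives $\hat t\le b\le\Gamma^{-2}t$, whence $\psi^+(\hat t)\le\Gamma^{-2}\psi^+(t)$. By (3.12) and (c),

$$z_j^+\ge\Gamma^{-10}\psi^+(t)\ge\Gamma^{-8}\psi^+(\hat t).\qquad\Box$$

By induction, every triple generated by the algorithm is admissible. The number of iterations is controlled by the following count.

**Lemma 3.9** *Throughout the algorithm, $|E|\le2m$.*

**Proof.** Let $V$ be the set of positive values of the components of $z^*$, so that $1\le|V|\le m$. Consider a new level $b$, with $t,u_1,u_2$ as in (3.8).

If $u_2\le\Gamma b$, we charge $b$ to $u_2\in V$. This value is within a factor $\Gamma$ of $b$. By (3.8), it is not within a factor $\Gamma$ of any earlier level.

If $u_2>\Gamma b$, there are consecutive elements $u<v$ of $V$ with $u_1\le u\le\Gamma b<v\le u_2$. We charge $b$ to the pair $(u,v)$. By (3.8), no earlier level $\hat t$ satisfies $u\le\Gamma\hat t<v$.

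Thus no value or pair is charged in two different iterations. Levels added in the same iteration are charged inside different intervals $(t^-,t)$. At most $2|V|-1$ levels are therefore added in all. □

**Proof of Theorem 3.2.** By (3.1) and Lemma 3.9, $f\ge\Gamma^{-80m}t_1$ at all times. After $k$ iterations we have $\mu\le\Gamma^{-k}t_1^2$. The algorithm therefore stops after at most $160m+6=320n+6$ iterations.

By Theorem 2.3, the number of Newton steps in one iteration is

$$O\big(\sqrt m\,\log(\lambda^2\Gamma)\big)=O\big(\sqrt m\,(\log\Gamma+\log(f/f^+))\big).$$

The terms $\log(f/f^+)$ telescope to at most $80m\log\Gamma$. Hence the total is $O(m^{3/2}\log\Gamma)$, which is (1.1).

We finish by showing that, at termination,

$$z_j>\Gamma^2\sqrt\mu\quad(j\in S),\qquad z_j\le\Gamma\sqrt\mu\quad(j\notin S).\tag{3.13}$$

For $j\in S$, (3.5) and the stopping test give $8mz_j\ge\zeta_j\ge f\ge\Gamma^3\sqrt\mu$.

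Suppose that $j\notin S$ and $z_j>\Gamma\sqrt\mu$. A conformal decomposition of $\bar z-\zeta$ contains a vector $h$ with $h_j\ge\bar z_j/(2m)$, and $h$ is nonnegative outside $S$. For $i$ in the support of $h$,

$$8mz_i\ge|\bar z_i-\zeta_i|\ge|h_i|\ge\bar z_j/(2m\kappa),$$

so $z_i>2\sqrt\mu$. The inequality $z_i>2\sqrt\mu$ also holds on $S$. Since $z$ is $\mu$-centered, the union of $S$ and the support of $h$ contains no complementary pair. For small $\epsilon>0$, the point $z^*+\epsilon h$ is then a solution of $L$ with positive $j$th component. This contradicts the maximality of $z^*$ and proves (3.13).

The algorithm thus returns $S$, and the remaining assertions follow from Lemma 2.4 (iii). □

## 4 Finite termination

Once $S$ is known, a solution must still satisfy a system of linear inequalities. In [14] it is obtained by projecting the iterate onto the identified equations. Our iterate belongs to the substitute problem and may be far from $L$, so we invert the compression on its nonbasic components instead.

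**Theorem 4.1** *Under the assumptions of Theorem 3.2, let $z$ and $\psi$ be the final iterate and compression, and let $\mathcal N$ be the nonbasic set constructed from $z$ as in Section 3. For each $j\in S$ there is a unique $u_j>0$ with $\psi(u_j)=z_j$. The point $\hat z\in L$ determined by*

$$\hat z_i=u_i\quad(i\in\mathcal N\cap S),\qquad\hat z_i=0\quad(i\in\mathcal N\setminus S)$$

*is a maximal solution of $L$. In particular, if $X\ne\emptyset$, its part $\hat x$ solves the LCP, and $\hat x$ and $F(\hat x)$ have supports $P$ and $N$.*

**Proof.** Fix $j\in S$. By (3.13), $z_i\le z_j/\Gamma$ for all $i\notin S$. Apply (3.6) with $w:=\bar z_S$ and $v:=\zeta-(\bar z-\bar z_S)$. We obtain an index $k$ with

$$z_k\le\Gamma z_j,\qquad |v_k|\ge z_j/(4m\kappa).$$

Outside $S$ we have $|v_i|=\bar z_i\le2z_j/\Gamma$, so $k\in S$ and $v_k=\zeta_k$. By (3.5), $z_k^*$ is covered and $\Gamma^{-2}\zeta_k\le z_j\le\Gamma\zeta_k$. Consequently $u_j$ exists and is unique, and $\psi$ is linear on $[\Gamma^{-5}u_j,\Gamma^5u_j]$ with slope $\beta:=z_j/u_j$.

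Suppose that $j\in S$ is basic, and let $i$ lie in the support of $g^j$. By (3.3) and (3.5), $z_i\le z_j$ and $z_i^*\le\Gamma u_j$. Hence (3.2) and (b) give

$$|\beta z_i^*-\zeta_i|\le z_j/\Gamma,\qquad|\bar z_i-z_i|\le z_j/\Gamma .$$

If $i\neq j$, we also have $|\beta\hat z_i-z_i|\le z_j/\Gamma$. For $i\in S$ this follows from (3.2), since $u_i\le u_j$. For $i\notin S$ it follows from (3.13).

Because $\hat z-z^*$ and $\bar z-\zeta$ lie in $W$,

$$(g^j)^T(\beta\hat z-z)=(g^j)^T(\beta z^*-\zeta)+(g^j)^T(\bar z-z).$$

Therefore $|\beta\hat z_j-z_j|\le3(m+1)\kappa z_j/\Gamma<z_j$, and so $\hat z_j>0$.

Now suppose that $j\notin S$ is basic. By (3.3) and (3.13), the support of $g^j$ is disjoint from $S$. Hence $\hat z_j=(g^j)^T\hat z=(g^j)^Tz^*=0$.

Thus $\hat z$ is a nonnegative point of $L$ with support $S$, and so it is a maximal solution. □

Apart from the Newton steps, each iteration and the final recovery take $O(n^3)$ operations. With Gaussian elimination, the whole method takes $O(n^{9/2}\log(n+\kappa))$ operations.

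If only a solution is wanted, the bound $\kappa$ need not be supplied. We use repeated squaring, as in [2, 13].

**Corollary 4.2** *A solution of a solvable monotone LCP can be computed from $M$ and $q$ alone in $O(n^{3/2}\log(n+\kappa(M)))$ Newton steps.*

**Proof.** Run the method with $\kappa=(n+1)^{2^i}$ for $i=0,1,\dots$. Abandon a run if an operation is undefined or the work exceeds the bounds proved for that value of $\kappa$. Accept an output only if it solves the LCP. A run succeeds at the latest when $\kappa\ge\kappa(M)$. The costs grow geometrically, so their sum has the stated order. □

## 5 Application

We first consider the convex quadratic program

$$\min\ \tfrac12x^TQx+c^Tx\quad\text{subject to}\quad Ax\ge b,\ \ x\ge0,\tag{5.1}$$

where $Q$ is symmetric and positive semidefinite. Its optimality conditions form a monotone LCP with

$$M=\begin{pmatrix}Q&-A^T\\A&0\end{pmatrix},\qquad q=\begin{pmatrix}c\\-b\end{pmatrix}.$$

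**Corollary 5.1** *Suppose that (5.1) has an optimal solution, and let $n$ be the order of $M$. An optimal solution and its multipliers can be computed exactly in $O(n^{3/2}\log(n+\kappa(M)))$ Newton steps, whatever the real vectors $b$ and $c$. If $M$ is integral and its minors are at most $\Delta\ge1$ in absolute value, the number of steps is $O(n^{3/2}\log(n+\Delta))$.*

**Proof.** Apply Corollary 4.2. In the integral case, Cramer's rule shows that each elementary vector of $W_0=\ker[-M\ \ I]$ is proportional to an integer vector with components at most $\Delta$ in absolute value. Hence $\kappa(M)\le\Delta$. □

Finally, consider the linear program

$$\min\ c^Tx\quad\text{subject to}\quad Ax=b,\ \ x\ge0,\tag{5.2}$$

where $A$ is a real matrix with $n$ columns and full row rank. Let $\bar\chi_A:=\max_B\|A_B^{-1}A\|_2$, where $B$ ranges over the bases of $A$. Let $\bar\chi_A^*$ be the infimum of $\bar\chi_{AD}$ over positive diagonal matrices $D$. We use two results of [2]:

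- The kernel and the row space of $A$ have circuit imbalance at most $\bar\chi_A$.
- A positive diagonal $D$ with $\bar\chi_{AD}\le n(\bar\chi_A^*)^3$ can be computed from $A$ in $O(n^4)$ operations.

**Corollary 5.2** *Suppose that (5.2) has an optimal solution. After the rescaling of [2], a strictly complementary pair of primal and dual optimal solutions can be computed exactly in*

$$O\big(n^{3/2}\log(n+\bar\chi_A^*)\big)$$

*Newton steps, with no prior knowledge of $\bar\chi_A^*$. If $A$ is totally unimodular, $O(n^{3/2}\log(n+1))$ steps suffice.*

**Proof.** Rescale the columns so that $\bar\chi_A\le n(\bar\chi_A^*)^3$. Choose a basis $B$ with complement $K$, and put

$$\bar A:=A_B^{-1}A_K,\qquad\bar b:=A_B^{-1}b,\qquad\bar c:=(c_i)_{i\in K}-\bar A^T(c_i)_{i\in B}.$$

The optimality conditions of (5.2) form the monotone LCP of order $n$ with

$$M=\begin{pmatrix}0&\bar A^T\\-\bar A&0\end{pmatrix},\qquad q=\begin{pmatrix}\bar c\\ \bar b\end{pmatrix},$$

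whose unknowns are the primal variables indexed by $K$ and the dual slacks indexed by $B$. Up to a permutation of coordinates, $W_0$ is the product of the kernel and the row space of $A$. Hence $\kappa(M)\le\bar\chi_A$.

By the Goldman–Tucker theorem, a maximal solution is strictly complementary. We may therefore proceed as in Corollary 4.2, accepting an output only if it is a strictly complementary solution. Theorems 3.2 and 4.1 give the stated bound.

If the original matrix $A$ is totally unimodular, all entries of $A_B^{-1}A$ lie in $\{0,\pm1\}$ for every basis $B$, so $\bar\chi_A^*\le n$. □
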